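# Sharp Leakage Bounds for the Gaussian Mechanism with Strongly Log-Concave Secrets: Log-Concave Adversaries and the Information Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pointwise maximal leakage (PML) envelope is the best leakage bound that fails with probability at most $\delta$, however the output is processed. We observe that, contrary to a recently stated closed form, this envelope is infinite for the Gaussian mechanism whenever the secret is unbounded. We then prove two finite guarantees for $\beta$-strongly log-concave secrets in $\mathbb R^n$ and noise variance $\sigma_N^2$. First, consider adversaries whose gain function is fixed in advance and is jointly log-concave in the secret and a $k$-dimensional guess. Against them, the envelope is at most $\frac{\min\{k,n\}}{2}\log(1+\beta^2/\sigma_N^2)+\log\frac1\delta$. The Gaussian secret attains this value for every $\delta$, even with deterministic post-processing. Second, the Gaussian secret maximizes the information density, in the increasing convex order, over the same class of secrets. This gives a guarantee against all adversaries, provided that the failure event may depend on the secret.

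## I. Introduction

A high-probability privacy guarantee is useful only if it remains true after the released data have been processed. Let $X$ be a secret, let $Y$ be the output of a privacy mechanism, and let $Z$ be a post-processed version of $Y$, so that $X-Y-Z$ is a Markov chain. The evidence that $Z$ carries about $X$ is described by the *information density*
$$i(x;z)=\log\frac{dP_{XZ}}{d(P_X\times P_Z)}(x,z).$$
Its essential supremum over $x$ is the *pointwise maximal leakage* (PML) $\ell(z)$, which bounds the advantage of every adversary who observes $z$ [1], [2]. Tail bounds on PML can be destroyed by post-processing. Saeidian, Pinzón and Palamidessi [3] therefore introduced the *PML envelope*
$$\varepsilon_c(\delta)=\inf\Big\{\varepsilon>0:\ \sup_{Z:X-Y-Z}\mathbb P\{\ell(Z)>\varepsilon\}\le\delta\Big\}.$$

The basic test case is the Gaussian mechanism $Y=X+N$. Saeidian [4] studied its envelope $\varepsilon_d$ under deterministic post-processing. That paper states that $\varepsilon_d(\delta)=\log\frac2\delta$ for a scalar Gaussian secret with $\sigma_X^2\le3\sigma_N^2$ and $\delta<\frac12$. It states the same formula, for small $\delta$, for sufficiently strongly log-concave secrets with full support.

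These statements do not hold: $\varepsilon_d(\delta)=\infty$ for every unbounded secret (Corollary 1). The two questions behind [4] therefore remain. What high-probability protection does the Gaussian mechanism offer after arbitrary post-processing? Does the Gaussian secret determine the answer for all strongly log-concave secrets?

A finite answer requires a change in the definition, and we study two. One keeps the failure event and restricts the adversary's objective. The other keeps all adversaries and lets the failure event depend on the secret.

**Contributions.** Let $X\in\mathbb R^n$ be $\beta$-strongly log-concave, and put $\lambda=\beta^2/\sigma_N^2$. The coordinates of $X$ may be dependent.

- Against adversaries with a fixed, jointly log-concave gain function and a $k$-dimensional guess, the envelope is at most
$$\frac{\min\{k,n\}}2\log(1+\lambda)+\log\frac1\delta .$$
For $X\sim\mathcal N(0,\beta^2I)$, the deterministic and randomized envelopes both equal this value, for all $\lambda$ and $\delta$. We also treat general covariances and give a condition under which a non-Gaussian secret has the same envelope (Theorems 4 and 5). For a scalar Gaussian secret, the value is at most $\log\frac2\delta$ exactly when $\sigma_X^2\le3\sigma_N^2$, the hypothesis of [4].

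- The upper bound comes from a sharp inequality for exchanging a supremum with a Gaussian integral (Theorem 3). This inequality also bounds the PML of any single record against *all* gain functions, once a fixed set of unlikely values of the record is excluded. The bound does not grow with $n$ (Corollary 2).

- For every post-processing $Z$, the variable $i(X;Z)$ is dominated in the increasing convex order by the information density of the unprocessed mechanism with secret $\mathcal N(0,\beta^2I)$ (Theorem 6). For $n\ge2$, each of its upper tail probabilities is at most $e$ times the Gaussian one (Corollary 3).

**Related works.** Leakage with respect to a fixed gain function was introduced in [5], and reconstruction within a given tolerance is the threat model of [6]. Gaussian mechanisms that protect attributes of correlated data are studied in [7]–[9] under Pufferfish-type definitions. Tail bounds on the information density are closely related to approximate max-information [10].

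It is classical that Gaussian inputs maximize the *mean* of the information density under a power constraint. Caffarelli's contraction theorem [11] and the results of Aishwarya and Li [12] give comparisons for the law of the output, and Sibson's information of the Gaussian channel is studied in [13]. Theorem 6 requires control of the output and the noise jointly. To our knowledge, Theorems 3 and 6 are new.

We use several established ideas. The proof of Theorem 3 combines Prékopa's theorem [14], [15] with the Gaussian tilts of stochastic localization [16]. The proof of Theorem 6 uses the Ornstein–Uhlenbeck interpolation of Kim and Milman [17], the method of duplicated variables [18], and a form of Anderson's inequality [19]. Lemma 1(i) is the argument of [3, Thm. 3]. The pooling in Lemma 1(ii) is in the spirit of [1, Example 7] and of Bayesian persuasion [20].

## II. Background

**Notation.** Logarithms are natural, functions are Borel, and $(a)_+=\max\{a,0\}$. The density of $\mathcal N(0,vI)$ is denoted by $\varphi_v$. Throughout, $X$ has a density $f_X$ on $\mathbb R^n$, and $Y=X+N$ with $N\sim\mathcal N(0,\sigma_N^2I)$ independent of $X$.

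A function with values in $[0,\infty)$ is *log-concave* if it equals $e^{-U}$ for a convex $U$ with values in $(-\infty,\infty]$. Such a function is bounded above by the exponential of an affine function. *Prékopa's theorem* [14] states that if $H(u,v)$ is log-concave and $\int H(u,v)\,dv$ is finite for all $u$, then this integral is log-concave in $u$.

**Definition 1 (Strong log-concavity).** Let $\Sigma$ be positive definite, with eigenvalues $\beta_1^2\ge\dots\ge\beta_n^2$. The secret $X$ is *$\Sigma$-strongly log-concave* if
$$f_X(x)=\exp\big(-U(x)-\tfrac12x^\top\Sigma^{-1}x\big)\tag{1}$$
for a convex $U:\mathbb R^n\to(-\infty,\infty]$. When $\Sigma=\beta^2I$, we call $X$ *$\beta$-strongly log-concave*. We write
$$\Lambda_k=\frac12\sum_{j=1}^{\min\{k,n\}}\log\Big(1+\frac{\beta_j^2}{\sigma_N^2}\Big).$$

An adversary is described by a gain function $g(x,w)\ge0$, where $w$ is a guess and $0<\sup_w\mathbb E[g(X,w)]<\infty$. The leakage to this adversary at the outcome $z$ is
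$$\ell_g(z)=\log\frac{\sup_w\mathbb E[g(X,w)\mid Z=z]}{\sup_w\mathbb E[g(X,w)]}.$$
PML is the supremum of $\ell_g(z)$ over $g$, and it equals $D_\infty(P_{X|Z=z}\|P_X)$ [2]. A single gain function attains this supremum for all $z$. It is $g^\star(x,C)=\mathbf 1_C(x)/P_X(C)$, whose guesses $C$ are the dyadic cubes of positive probability.

**Definition 2 (Envelope against a class of adversaries).** For a class $\mathcal G$ of gain functions and $\delta\in(0,1)$, let
$$\varepsilon_c(\delta;\mathcal G)=\inf\Big\{\varepsilon>0:\ \sup_{g\in\mathcal G}\ \sup_{Z:X-Y-Z}\mathbb P\{\ell_g(Z)>\varepsilon\}\le\delta\Big\}.$$
Define $\varepsilon_d(\delta;\mathcal G)$ in the same way with $Z=h(Y)$. Let $\mathcal G_k$, $k\ge1$, be the class of gain functions that are log-concave on $\mathbb R^n\times\mathbb R^k$.

Here the objective $g$ is fixed before the release, while the guess may depend on $Z$ in any way. If $\mathcal G$ contains $g^\star$, we recover the envelopes $\varepsilon_c(\delta)$ and $\varepsilon_d(\delta)$.

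The class $\mathcal G_k$ contains $\mathbf 1\{Ax-w\in\mathcal K\}$ for a $k\times n$ matrix $A$ and a convex body $\mathcal K$. This gain describes the reconstruction of $k$ records, or $k$ linear attributes, within a convex tolerance. The class also contains $e^{-L(x,w)}$ for finite, non-negative, jointly convex losses $L$. These gains may be weighted by any log-concave function of $x$ that keeps the prior gain positive and finite.

If $f_X$ and $g$ are log-concave, then so is $w\mapsto\mathbb E[g(X,w)\mid Y=y]$. The convex set on which this function is positive does not depend on $y$. The supremum over $w$ can thus be restricted to a fixed countable dense subset of the relative interior of that set. By Fatou's lemma, the same holds with $Z$ in place of $Y$. Hence countably many guesses suffice for every gain function used below, and $\ell_g$ is measurable.

## III. The Envelope against Log-Concave Adversaries

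### A. Properties of the Gaussian Mechanism

We first relate the envelope to the mean of $e^{\ell_g(Y)}$.

**Lemma 1.** *Let $g$ be a gain function for which countably many guesses suffice. Let $\varepsilon>0$ and $\delta\in(0,1)$.*

*(i) Every post-processing $Z$ satisfies $\mathbb P\{\ell_g(Z)>\varepsilon\}\le e^{-\varepsilon}\,\mathbb E[e^{\ell_g(Y)}]$.*

*(ii) If $\mathbb E\big[e^{\ell_g(Y)}\mathbf 1\{\ell_g(Y)>\varepsilon\}\big]>\delta e^\varepsilon$, then some simple function $h$ satisfies $\mathbb P\{\ell_g(h(Y))\ge\varepsilon\}>\delta$.*

*Proof:* See Appendix A-A. ∎

**Corollary 1.** *If $X$ has unbounded support, then $\varepsilon_d(\delta)=\varepsilon_c(\delta)=\infty$ for all $\delta\in(0,1)$.*

*Proof:* We have $\mathbb E[e^{\ell(Y)}]=\int\sup_{x\in\operatorname{supp}(P_X)}\varphi_{\sigma_N^2}(y-x)\,dy$. The integrand is bounded below by a positive constant on infinitely many disjoint unit balls, so the integral diverges. Lemma 1(ii) then applies to $g^\star$ for every $\varepsilon$. ∎

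The proofs of [4, Thms. 2 and 3] assign the two tails of $Y$ to two outcomes and select the other outcomes from what remains. This choice is not optimal. One tail contains arbitrarily many long intervals of negligible probability, and each can be attached to a different outcome.

For log-concave gains, the integral above is finite. The next theorem gives the best constant.

**Theorem 3.** *Let $F:\mathbb R^n\times\mathbb R^k\to[0,\infty)$ be such that $F(x,w)\exp(\frac12x^\top\Sigma^{-1}x)$ is log-concave. Then*
$$\int\sup_w\Big(\int F(x,w)\,\varphi_{\sigma_N^2}(y-x)\,dx\Big)dy\ \le\ e^{\Lambda_k}\,\sup_w\int F(x,w)\,dx.\tag{2}$$

*Proof:* For $\theta\in\mathbb R^n$ and $t\ge0$, put
$$K(w,\theta,t)=\log\int F(x,w)\,e^{\langle\theta,x\rangle-t|x|^2/2}\,dx,\qquad M(\theta,t)=\sup_wK(w,\theta,t).$$
Let $B$ be a standard Brownian motion in $\mathbb R^n$, and let $T=\sigma_N^{-2}$. We have $\varphi_{\sigma_N^2}(y-x)=\varphi_{\sigma_N^2}(y)\,e^{\langle Ty,x\rangle-T|x|^2/2}$. The substitution $\theta=Ty$ therefore turns (2) into
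$$\mathbb E\big[e^{M(B_T,T)}\big]\le e^{\Lambda_k}\,e^{M(0,0)}.\tag{3}$$

Let $C_t=(\Sigma^{-1}+tI)^{-1}$. Where it is finite, $K$ has three properties:

(a) $\partial_tK+\frac12\Delta_\theta K+\frac12|\nabla_\theta K|^2=0$.

(b) $\nabla^2_\theta K\succeq0$.

(c) $K-\frac12\theta^\top C_t\theta$ is jointly concave in $(w,\theta)$.

Property (a) holds because $\partial_t+\frac12\Delta_\theta$ annihilates the integrand. Property (b) holds because $\nabla_\theta^2K$ is a covariance matrix. For (c), complete the square:
$$e^{K-\frac12\theta^\top C_t\theta}=\int\Big(F(x,w)e^{\frac12x^\top\Sigma^{-1}x}\Big)e^{-\frac12(x-C_t\theta)^\top C_t^{-1}(x-C_t\theta)}\,dx.$$
The integrand is log-concave in $(x,w,\theta)$, so Prékopa's theorem applies.

*The smooth case.* Suppose that $K$ is finite and smooth, and that $\nabla_w^2K\preceq-\eta I$ for some $\eta>0$. The maximizer in $w$ is then unique, and it is smooth in $(\theta,t)$ by the implicit function theorem. At the maximizer, $\partial_tM=\partial_tK$ and $\nabla_\theta M=\nabla_\theta K$. Writing the blocks of the Hessian of $K$ with subscripts, we also have
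$$\nabla_\theta^2M=K_{\theta\theta}+R,\qquad R=-K_{\theta w}K_{ww}^{-1}K_{w\theta}.$$
The matrix $R$ is positive semidefinite and has rank at most $k$.

Maximizing a jointly concave function over some of its variables preserves concavity. Thus (c) gives $\nabla_\theta^2M\preceq C_t$, and (b) then gives $R\preceq C_t$. Each ordered eigenvalue of $R$ is at most the corresponding eigenvalue of $C_t$, and at most $k$ of them are nonzero. Hence
$$\operatorname{tr}R\le r(t):=\sum_{j=1}^{\min\{k,n\}}\frac{\beta_j^2}{1+t\beta_j^2}.$$
By (a),
$$\big(\partial_t+\tfrac12\Delta_\theta\big)e^M=\tfrac12(\operatorname{tr}R)\,e^M\le\tfrac12r(t)\,e^M.$$
Itô's formula shows that $\exp\big(M(B_t,t)-\frac12\int_0^tr\big)$ is a non-negative local supermartingale, and hence a supermartingale. Since $\frac12\int_0^Tr=\Lambda_k$, we obtain (3).

*The general case.* The set $\mathcal D=\{w:K>-\infty\}$ is convex and does not depend on $(\theta,t)$. If it has at most one point, then (2) follows from Fubini's theorem. Otherwise, restrict $w$ to the affine hull of $\mathcal D$. This does not increase $k$ or $\Lambda_k$, so we may assume that $\mathcal D$ has nonempty interior. Put
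$$F_\eta(x,w)=e^{-\eta|w|^2/2}\int F(x,v)\,\varphi_\eta(w-v)\,dv,$$
and define $K_\eta$ and $M_\eta$ accordingly.

By Prékopa's theorem, $F_\eta$ satisfies the hypothesis of the theorem, and $K_\eta+\eta|w|^2/2$ is concave in $w$. The function $K_\eta$ is finite and smooth, since $F$ is at most $e^{-\frac12x^\top\Sigma^{-1}x}$ times the exponential of an affine function. Thus (3) holds for $M_\eta$.

Clearly $M_\eta(0,0)\le M(0,0)$. The concave function $K(\cdot,\theta,t)$ is continuous on the interior of $\mathcal D$, and its supremum there is $M(\theta,t)$. It follows that $\liminf_{\eta\downarrow0}M_\eta\ge M$ pointwise. Fatou's lemma completes the proof. ∎

### B. Gaussian Secret

**Theorem 4.** *Let $X\sim\mathcal N(0,\Sigma)$. For all $k\ge1$, $\sigma_N>0$ and $\delta\in(0,1)$,*
$$\varepsilon_d(\delta;\mathcal G_k)=\varepsilon_c(\delta;\mathcal G_k)=\Lambda_k+\log\frac1\delta.$$

*Proof:* Let $g\in\mathcal G_k$. Theorem 3 with $F=gf_X$ gives
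$$\mathbb E\big[e^{\ell_g(Y)}\big]\le e^{\Lambda_k}.\tag{4}$$
By Lemma 1(i), $\varepsilon_c(\delta;\mathcal G_k)\le\Lambda_k+\log\frac1\delta$.

For the lower bound, we may assume that $k\le n$, since a gain function can ignore extra coordinates of the guess. Rotate so that $\Sigma=\operatorname{diag}(\beta_j^2)$, and put $\Pi x=(x_1,\dots,x_k)$. Consider
$$g(x,w)=e^{\xi x_1}\varphi_\eta(\Pi x-w),\qquad\xi\ge0,\ \eta>0.$$
Given $Y$, the coordinates of $X$ are independent Gaussians with variances $\tau_j^2=\beta_j^2\sigma_N^2/(\beta_j^2+\sigma_N^2)$. An exponential tilt changes only the mean of a Gaussian. Therefore
$$e^{\ell_g(Y)}=c_\eta\,\frac{\mathbb E[e^{\xi X_1}\mid Y]}{\mathbb E[e^{\xi X_1}]}=c_\eta\,e^{aG-a^2/2},\qquad c_\eta=\prod_{j=1}^k\Big(\frac{\beta_j^2+\eta}{\tau_j^2+\eta}\Big)^{1/2},\tag{5}$$
where $G=Y_1/\sqrt{\beta_1^2+\sigma_N^2}$ is standard Gaussian and $a=\xi\beta_1^2/\sqrt{\beta_1^2+\sigma_N^2}$. As $\eta\downarrow0$, we have $c_\eta\to e^{\Lambda_k}$. In particular, the constant in Theorem 3 is optimal.

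Fix $0<\varepsilon<\Lambda_k+\log\frac1\delta$, and choose $\eta$ with $c_\eta>\delta e^\varepsilon$. The variable in (5) has mean $c_\eta$ and tends to zero almost surely as $\xi\to\infty$. By bounded convergence on the event $\{\ell_g(Y)\le\varepsilon\}$,
$$\mathbb E\big[e^{\ell_g(Y)}\mathbf 1\{\ell_g(Y)>\varepsilon\}\big]\to c_\eta.$$
Lemma 1(ii) gives $\varepsilon_d(\delta;\mathcal G_k)\ge\varepsilon$. ∎

For $n=1$, the envelope is the same for every $k$ and equals
$$\log\frac{\sqrt{1+\sigma_X^2/\sigma_N^2}}{\delta}.$$
Thus $\log\frac2\delta$ is a valid bound against log-concave adversaries if and only if $\sigma_X^2\le3\sigma_N^2$.

### C. General Strongly Log-Concave Secret

We say that a secret of the form (1) has a *Gaussian tail* if there are points $x_j$ with $|x_j|\to\infty$ and $U(x_j)<\infty$, and vectors $\xi_j$, such that
$$U(x_j+x)-U(x_j)-\langle\xi_j,x\rangle\to0\quad\text{uniformly for $x$ in bounded sets.}\tag{6}$$
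Examples are a Gaussian conditioned on an orthant, and a Gaussian reweighted by finitely many logistic likelihoods.

**Theorem 5.** *Let $X$ be $\Sigma$-strongly log-concave. For all $k\ge1$, $\sigma_N>0$ and $\delta\in(0,1)$,*
$$\varepsilon_d(\delta;\mathcal G_k)\le\varepsilon_c(\delta;\mathcal G_k)\le\Lambda_k+\log\frac1\delta.$$
*Both inequalities are equalities if $X$ has a Gaussian tail.*

*Proof:* See Appendix A-B. ∎

Theorem 3 also protects low-dimensional attributes against arbitrary gain functions. Let $S=AX$, where $A$ is a $k\times n$ matrix of rank $k$. For instance, $S$ may be one record of the database $X$. For $\mathcal T\subset\mathbb R^k$, define
$$\ell_{\mathcal T}(z)=\log\operatorname*{ess\,sup}_{s\in\mathcal T}\frac{f_{S|Z=z}(s)}{f_S(s)}.$$
This is the PML of $S$ restricted to values in $\mathcal T$. Every non-negative $g$ satisfies $\mathbb E[g(S,w)\mathbf 1_{\mathcal T}(S)\mid Z=z]\le e^{\ell_{\mathcal T}(z)}\,\mathbb E[g(S,w)]$.

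**Corollary 2.** *Let $X$ be $\Sigma$-strongly log-concave, let $\alpha\in(0,1)$, and put $u=2\log(2^k/\alpha)$. There is a convex set $\mathcal T$, depending only on $P_S$ and $\alpha$, such that $\mathbb P\{S\notin\mathcal T\}\le\alpha$ and*
$$\mathbb P\Big\{\ell_{\mathcal T}(Z)>\Lambda_k+\log\frac1\delta+u\Big\}\le\delta$$
*for every post-processing $Z$ and every $\delta\in(0,1)$. If $k=1$, the term $u$ in the display may be replaced by $1+\log(2\lceil u\rceil)$.*

*Proof:* See Appendix A-C. ∎

For a single record and $\alpha\to0$, the bound is
$$\tfrac12\log(1+\beta_1^2/\sigma_N^2)+\log\tfrac1\delta+\log\log\tfrac1\alpha+O(1),$$
with an absolute constant. It holds although all $n$ noisy records are released and all of them may be correlated with the target.

## IV. The Envelope of the Information Density

We now protect the whole of $X$ against all adversaries, and let the failure event depend on $(X,Z)$. Define
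$$\varepsilon_i(\delta)=\inf\Big\{\varepsilon:\ \sup_{Z:X-Y-Z}\mathbb P\{i(X;Z)>\varepsilon\}\le\delta\Big\}.$$
Outside the failure event, the usual PML guarantee holds: for every $g\ge0$ and every $w$,
$$\mathbb E\big[g(X,w)\mathbf 1\{i(X;z)\le\varepsilon\}\mid Z=z\big]\le e^\varepsilon\,\mathbb E[g(X,w)].$$

Let $\lambda=\beta^2/\sigma_N^2$ and $\rho=\sqrt{\lambda/(1+\lambda)}$. For $X\sim\mathcal N(0,\beta^2I)$,
$$i(X;Y)=\frac n2\log(1+\lambda)+\frac{|Y|^2}{2(\beta^2+\sigma_N^2)}-\frac{|N|^2}{2\sigma_N^2}.$$
Factoring the difference of squares shows that this variable has the law of
$$\Xi=\frac n2\log(1+\lambda)+\rho\,\langle G,G'\rangle,$$
where $G$ and $G'$ are independent standard Gaussian vectors in $\mathbb R^n$.

**Theorem 6.** *Let $X$ be $\beta$-strongly log-concave on $\mathbb R^n$. For every post-processing $Z$ and every $t\in\mathbb R$,*
$$\mathbb E\big[(i(X;Z)-t)_+\big]\le\mathbb E\big[(\Xi-t)_+\big].\tag{7}$$
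*Equivalently, $\mathbb E[\phi(i(X;Z))]\le\mathbb E[\phi(\Xi)]$ for every non-decreasing convex $\phi$. Equality holds when $X\sim\mathcal N(0,\beta^2I)$ and $Z=Y$.*

The proof rests on the following correlation inequality, which requires no symmetry of $V$.

**Lemma 2.** *Let $V:\mathbb R^n\to\mathbb R$ be smooth and convex, with bounded Hessian. Let $W$ and $W'$ be independent, each with density proportional to $e^{-V(x)-|x|^2/2}$. Then, for all $r>0$,*
$$\mathbb E\Big[\mathbf 1\{|W|<r\}\,\big\langle\nabla V(W')-\nabla V(W),\,W'\big\rangle\Big]\ge0.$$

*Proof:* See Appendix B-A. ∎

*Proof of Theorem 6:* The left side of (7) is the integral of $L(\log L-t)_+$ with respect to $P_X\times P_Z$, where $L=e^i$. This function of $L$ is convex. By the data-processing inequality, it suffices to take $Z=Y$. By scaling, we may assume that $\sigma_N=1$.

Let $G$ be a standard Gaussian vector independent of $(X,N)$. For $s\in[0,\infty]$, put
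$$X_s=e^{-s}X+\sqrt{1-e^{-2s}}\,\beta G,\qquad Y_s=X_s+N.$$
Write the density of $X_s$ as $p_s(x)=e^{-U_s(x)-|x|^2/2\beta^2}$. Mehler's formula gives
$$e^{-U_s(x)}=\mathbb E\big[e^{-U(e^{-s}x+\sqrt{1-e^{-2s}}\beta G)}\big],$$
so $U_s$ is convex by Prékopa's theorem. Let $i_s$ be the information density of $(X_s,Y_s)$, and let $J(s)=\mathbb E[(i_s(X_s;Y_s)-t)_+]$. We must show that $J(0)\le J(\infty)$. The next lemma is proved in Appendix B-B.

**Lemma 3.** *The function $J$ is continuous on $[0,\infty]$. For $0<s<\infty$, the function $U_s$ is smooth with bounded Hessian, and*
$$J'(s)=\beta^2\,\mathbb E\Big[\mathbf 1\{i_s(X_s;Y_s)>t\}\,\big\langle\nabla U_s(X_s')-\nabla U_s(X_s),\,X_s'-Y_s\big\rangle\Big],\tag{8}$$
*where $X_s$ and $X_s'$ are conditionally independent and identically distributed given $Y_s$.*

Condition on $Y_s=y$ in (8). The set $\{x:i_s(x;y)>t\}$ is empty or is an open ball centered at $y$. Let $\tau^{-2}=1+\beta^{-2}$, and put $W=(X_s-y)/\tau$ and $W'=(X_s'-y)/\tau$. These vectors are conditionally independent, with density proportional to $e^{-V(x)-|x|^2/2}$, where
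$$V(x)=U_s(y+\tau x)+\tau\beta^{-2}\langle y,x\rangle.$$
The inner product in (8) equals $\langle\nabla V(W')-\nabla V(W),W'\rangle$. By Lemma 2, the conditional expectation is non-negative for every $y$. Hence $J$ is non-decreasing. ∎

Theorem 6 shows that neither the choice of prior nor the post-processing can enlarge the Gaussian tail by much. Let $Q(\delta)$ be defined by $\mathbb P\{\Xi>Q(\delta)\}=\delta$. The Gaussian secret has $\varepsilon_i(\delta)\ge Q(\delta)$, as the choice $Z=Y$ shows.

**Corollary 3.** *Let $X$ be $\beta$-strongly log-concave on $\mathbb R^n$.*

*(i) If $n\ge2$, then $\mathbb P\{i(X;Z)>\varepsilon\}\le e\,\mathbb P\{\Xi>\varepsilon\}$ for every post-processing $Z$ and every $\varepsilon$. Hence $\varepsilon_i(\delta)\le Q(\delta/e)$.*

*(ii) If $n=1$ and $\delta\le\frac12$, then*
$$\varepsilon_i(\delta)\le Q(\delta)+\rho\le\frac12\log(1+\lambda)+\rho\log\frac{e}{2\delta}.$$

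*Proof:* See Appendix B-C. ∎

## V. Discussion and Conclusions

We close with three remarks on the assumptions. First, strong log-concavity cannot be weakened to log-concavity in Theorem 5. Take $f_X(x)=\frac12e^{-|x|}$ and $g(x,w)=e^x\mathbf 1\{x\ge0,\,|x-w|\le1\}$. Then $g\in\mathcal G_1$ and $\mathbb E[e^{\ell_g(Y)}]=\infty$, so the envelope is infinite by Lemma 1(ii).

Second, the restriction on the adversary can be relaxed at an explicit cost, because (4) uses only the product $gf_X$. Suppose that $g(x,w)\exp(-\frac\kappa2x^\top\Sigma^{-1}x)$ is log-concave for some $\kappa\in[0,1)$. Then the upper bound of Theorem 5 holds with each $\beta_j^2$ replaced by $\beta_j^2/(1-\kappa)$. It diverges as $\kappa\to1$, where the reward for a rare value can cancel its Gaussian prior weight, as it does for $g^\star$. Also, an adversary who picks one of $m$ fixed log-concave objectives after seeing $Z$ adds at most $\log m$ to the bound, by a union bound.

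Third, all upper bounds apply to noisy linear queries $AX+N'$, where $A$ has operator norm at most one and $N'\sim\mathcal N(0,\sigma_N^2I)$. Such a release can be simulated by adding independent Gaussian noise to $AY$.

Several questions remain. We have not determined $\varepsilon_c(\delta;\mathcal G_k)$ for secrets without a Gaussian tail. Theorem 6 is proved only for $\Sigma=\beta^2I$. Finally, Corollary 3 locates the worst-case value of $\varepsilon_i$ only within the stated gaps, and we do not know whether the Gaussian secret maximizes it exactly.

## Appendix A. Proofs for Log-Concave Adversaries

### A. Proof of Lemma 1

Normalize $g$ so that $\sup_w\mathbb E[g(X,w)]=1$. Let $w_1,w_2,\dots$ be a sufficient set of guesses, and put $G_j(y)=\mathbb E[g(X,w_j)\mid Y=y]$. Then $e^{\ell_g(y)}=\sup_jG_j(y)$.

(i) By the Markov property, $\mathbb E[g(X,w_j)\mid Z]=\mathbb E[G_j(Y)\mid Z]$. Hence $e^{\ell_g(Z)}\le\mathbb E[e^{\ell_g(Y)}\mid Z]$, and Markov's inequality gives the claim.

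(ii) Fix $m$. Partition the set $\{\max_{j\le m}G_j>e^\varepsilon\}$ into $\mathcal E_1,\dots,\mathcal E_m$ according to the first index that attains the maximum. Put $v_j=\mathbb E[G_j(Y)\mathbf 1_{\mathcal E_j}(Y)]$, so that $P_Y(\mathcal E_j)\le e^{-\varepsilon}v_j$. By monotone convergence and the hypothesis, $\sum_jv_j>\delta e^\varepsilon$ when $m$ is large.

Since $P_Y$ has no atoms, we can enlarge the sets $\mathcal E_j$ one at a time using outputs that are not yet assigned. We stop enlarging the $j$th set when its probability reaches $e^{-\varepsilon}v_j$, or when no outputs remain. This gives disjoint sets $\mathcal C_j\supset\mathcal E_j$ with
$$P_Y(\mathcal C_j)\le e^{-\varepsilon}v_j,\qquad\sum_jP_Y(\mathcal C_j)=\min\Big\{1,\,e^{-\varepsilon}\sum_jv_j\Big\}>\delta.$$
Let $h=j$ on $\mathcal C_j$ and $h=0$ elsewhere. If $P_Y(\mathcal C_j)>0$, then the guess $w_j$ has conditional expected gain at least $v_j/P_Y(\mathcal C_j)\ge e^\varepsilon$ given $h(Y)=j$. ∎

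### B. Proof of Theorem 5

For $g\in\mathcal G_k$, the function $F=gf_X$ satisfies the hypothesis of Theorem 3. Thus (4) holds, and Lemma 1(i) gives the upper bound.

Now assume (6), and take $k\le n$ and $\Sigma$ diagonal as before. Fix $0<\varepsilon<\Lambda_k+\log\frac1\delta$, and choose $c$ and $\eta$ with $\delta e^\varepsilon<c<c_\eta$. Put
$$\gamma(x)=e^{-\frac12x^\top\Sigma^{-1}x},\qquad g_0(x,w)=\varphi_\eta(\Pi x-w)\,\mathbf 1\{|x|\le r\}.$$
By (5) with $\xi=0$ and monotone convergence, we can choose $r$ so large that
$$\int_{|y|\le r}\sup_w\Big(\int g_0(x,w)\gamma(x)\varphi_{\sigma_N^2}(y-x)\,dx\Big)dy>c\,\sup_w\int g_0(x,w)\gamma(x)\,dx.\tag{9}$$
Define the bounded log-concave gain functions
$$g_j(x,w)=g_0(x-x_j,w)\exp\big\langle\Sigma^{-1}x_j+\xi_j,\,x-x_j\big\rangle.$$
By (1) and (6),
$$g_j(x_j+x,w)\,f_X(x_j+x)=(1+o(1))\,f_X(x_j)\,g_0(x,w)\,\gamma(x),$$
where the $o(1)$ term is uniform in $(x,w)$.

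Let $\mathcal B_j$ be the ball of radius $r$ centered at $x_j$. For large $j$, inequality (9) gives $\mathbb E[e^{\ell_{g_j}(Y)}\mathbf 1_{\mathcal B_j}(Y)]>c$. Consequently,
$$\mathbb E\big[e^{\ell_{g_j}(Y)}\mathbf 1\{\ell_{g_j}(Y)>\varepsilon\}\big]\ge c-e^\varepsilon P_Y(\mathcal B_j).$$
Since $|x_j|\to\infty$, we have $P_Y(\mathcal B_j)\to0$, and the right side eventually exceeds $\delta e^\varepsilon$. Lemma 1(ii) gives $\varepsilon_d(\delta;\mathcal G_k)\ge\varepsilon$. ∎

### C. Proof of Corollary 2

Let $f_S$ be the upper semicontinuous log-concave density of $S$, let $s_0$ be a maximizer, and put
$$\mathcal T=\{s:f_S(s)\ge e^{-u}f_S(s_0)\}.$$
Integrating $\sqrt{f_S(s)f_S(s_0)}\le f_S(\frac{s+s_0}2)$ gives $\mathbb E\big[\sqrt{f_S(s_0)/f_S(S)}\big]\le2^k$. By Markov's inequality, $\mathbb P\{S\notin\mathcal T\}\le2^ke^{-u/2}=\alpha$.

For a convex set $\mathcal I\subset\mathbb R^k$, apply Theorem 3 to
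$$F(x,w)=\mathbf 1_{\mathcal I}(Ax)\,\varphi_\eta(Ax-w)\,f_X(x).$$
The supremum on the right of (2) is at most $\sup_{\mathcal I}f_S$. The inner integral on the left is $f_Y(y)$ times the convolution of $\mathbf 1_{\mathcal I}f_{S|Y=y}$ with $\varphi_\eta$, evaluated at $w$. As $\eta\downarrow0$, this convolution converges almost everywhere to $\mathbf 1_{\mathcal I}f_{S|Y=y}$. Fatou's lemma yields
$$\mathbb E\Big[\operatorname*{ess\,sup}_{\mathcal I}f_{S|Y}\Big]\le e^{\Lambda_k}\sup_{\mathcal I}f_S.\tag{10}$$
Taking $\mathcal I=\mathcal T$ gives $\mathbb E[e^{\ell_{\mathcal T}(Y)}]\le e^{\Lambda_k+u}$.

If $k=1$, then $f_S$ is monotone on each side of $s_0$. We can therefore split $\mathcal T$ into at most $2\lceil u\rceil$ intervals, on each of which $f_S$ varies by a factor of at most $e$. Applying (10) to each interval and summing gives $\mathbb E[e^{\ell_{\mathcal T}(Y)}]\le2e\lceil u\rceil e^{\Lambda_1}$.

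Finally, $f_{S|Z}(s)=\mathbb E[f_{S|Y}(s)\mid Z]$, so $e^{\ell_{\mathcal T}(Z)}\le\mathbb E[e^{\ell_{\mathcal T}(Y)}\mid Z]$. Markov's inequality completes the proof. ∎

## Appendix B. Proofs for the Information Density

### A. Proof of Lemma 2

The expectation is finite because $\nabla V$ grows at most linearly. Write $W'=m+z$ and $W=m-z$. The joint density of $(m,z)$ is proportional to $e^{-|m|^2-|z|^2}H(z)$, where
$$H(z)=e^{-V(m+z)-V(m-z)}.$$
For fixed $m$, the function $H$ is smooth, even and log-concave, and
$$\nabla H(z)=-\big(\nabla V(m+z)-\nabla V(m-z)\big)H(z).$$
Put $\chi(z)=e^{-|z|^2}\mathbf 1\{|z-m|<r\}$. It suffices to prove that, for every $m$,
$$\int\langle\nabla H(z),\,z+m\rangle\,\chi(z)\,dz\le0.$$

Since $H$ is even and log-concave, $\langle\nabla H(z),z\rangle\le0$ for all $z$. This settles the case $m=0$. Otherwise, rotate so that $m=be_1$ with $b>0$. It remains to show that
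$$\int\partial_1H(z)\,\chi(z)\,dz\le0.\tag{11}$$
We do this by writing the odd part of $\chi$ as a derivative of an even function with convex superlevel sets.

*Step 1: an antiderivative.* Write $z=(z_1,\bar z)$. For $|\bar z|<r$, put $c=\sqrt{r^2-|\bar z|^2}$; if $n=1$, then $c=r$. The line with this value of $\bar z$ meets the ball $\{|z-m|<r\}$ in the interval $b-c<z_1<b+c$. Hence, almost everywhere on $\{|\bar z|<r\}$,
$$\chi(z)-\chi(-z)=\operatorname{sgn}(z_1)\,e^{-|z|^2}\,\mathbf 1\{|b-c|<|z_1|<b+c\},$$
and the left side vanishes when $|\bar z|\ge r$. Define
$$\psi_0(z_1,\bar z)=\int_{z_1}^\infty\chi(v,\bar z)\,dv,\qquad\psi(z)=\psi_0\big(\max\{|z_1|,|b-c|\},\,\bar z\big),$$
with $\psi=0$ for $|\bar z|\ge r$. The function $\psi$ is even, non-negative and bounded, and it has bounded support. It is Lipschitz in $z_1$, and almost everywhere
$$-\partial_1\psi(z)=\chi(z)-\chi(-z).\tag{12}$$

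*Step 2: the superlevel sets of $\psi$ are convex.* Since $\psi_0$ is non-increasing in its first argument,
$$\psi(z)=\min\{\psi_0(z_1,\bar z),\ \psi_0(-z_1,\bar z),\ \omega(\bar z)\},$$
where $\omega=0$ for $|\bar z|\ge r$, and otherwise
$$\omega(\bar z)=\psi_0(|b-c|,\bar z)=e^{-r^2}\int_{|b-c|}^{b+c}e^{c^2-v^2}\,dv.$$
The first two functions in the minimum are log-concave by Prékopa's theorem.

We claim that $\omega$ is non-decreasing in $c$. For $c\le b$, both the integrand and the interval of integration grow with $c$. For $c\ge b$, the substitution $v\mapsto c+v$ gives
$$\omega=2e^{-r^2}\int_0^b\cosh(2cv)\,e^{-v^2}\,dv,$$
which also grows with $c$. Thus $\omega$ is a non-increasing function of $|\bar z|$. Each set $\{\psi>v\}$, $v>0$, is therefore an intersection of three convex sets.

*Step 3: conclusion.* The function $\partial_1H$ is odd. Using (12) and integrating by parts in $z_1$, we get
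$$\int\partial_1H\,\chi=-\frac12\int\partial_1H\,\partial_1\psi=\frac12\int\psi\,\partial_1^2H=\frac12\int_0^\infty\Big(\int_{\{\psi>v\}}\partial_1^2H\,dz\Big)dv.$$
Let $\mathcal K$ be a bounded, symmetric convex set. The function $a\mapsto\int_{\mathcal K}H(z+ae_1)\,dz$ is even, and it is log-concave by Prékopa's theorem. It is therefore maximal at $a=0$, so its second derivative there, $\int_{\mathcal K}\partial_1^2H$, is non-positive. Applying this to $\mathcal K=\{\psi>v\}$ proves (11). ∎

### B. Proof of Lemma 3

Write $\varphi=\varphi_1$, and let $q_s(y)=\mathbb E[\varphi(y-X_s)]$ be the density of $Y_s$. Then
$$J(s)=\iint p_s(x)\,\varphi(v)\,\big(\log\varphi(v)-\log q_s(x+v)-t\big)_+\,dx\,dv.\tag{13}$$

*Continuity.* By (1), $f_X$ is bounded by a multiple of a Gaussian density, so $X$ has all moments. Jensen's inequality and the bound $q_s\le\varphi(0)$ give $|\log q_s(y)|\le C(1+|y|^2)$, uniformly in $s\in[0,\infty]$.

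As $s\to s_0\in[0,\infty]$, we have $X_s\to X_{s_0}$ almost surely and in $L^1$. Since $\varphi$ is Lipschitz, $q_s\to q_{s_0}$ uniformly. Also $|X_s|\le|X|+\beta|G|$. Dominated convergence, applied to $(\log\varphi(N)-\log q_s(X_s+N)-t)_+$, shows that $J$ is continuous.

*Estimates.* Let $s$ range over a compact subset of $(0,\infty)$. The density $p_s$ is the convolution of a sub-Gaussian law with $\varphi_\nu$, where $\nu=\beta^2(1-e^{-2s})$. It is therefore smooth, and $p_s$, $\nabla p_s$ and $\partial_sp_s$ are bounded by $Ce^{-c|x|^2}$.

The matrix $-\nabla^2\log p_s$ equals $\nu^{-1}I$ minus a positive multiple of a covariance matrix. Together with the convexity of $U_s$, this gives $0\preceq\nabla^2U_s\preceq\nu^{-1}I$. In particular, $|\nabla U_s(x)|\le C(1+|x|)$.

The Fokker–Planck equation reads
$$\partial_sp_s=\beta^2\Delta p_s+\operatorname{div}(xp_s)=-\beta^2\operatorname{div}(p_s\nabla U_s).\tag{14}$$
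Differentiating $q_s=p_s*\varphi$, and integrating by parts for the derivative in $s$, we obtain
$$\nabla\log q_s(y)=\mathbb E[X_s'-y\mid Y_s=y],\tag{15}$$
$$\partial_s\log q_s(y)=-\beta^2\,\mathbb E\big[\langle\nabla U_s(X_s'),X_s'-y\rangle\mid Y_s=y\big].\tag{16}$$
The likelihood $\varphi(y-x)$ is decreasing in $|x-y|$, so
$$\mathbb E\big[|X_s'-y|^2\mid Y_s=y\big]\le\mathbb E\big[|X_s-y|^2\big].$$
Hence both (15) and (16) are bounded by $C(1+|y|^2)$.

*Differentiation.* The set $\{i_s=t\}$ is Lebesgue null, because each of its sections at fixed $y$ is a sphere, a point, or empty. The estimates above therefore allow us to differentiate (13) under the integral sign. In the term containing $\partial_sp_s$, we use (14) and integrate by parts in $x$. With $\mathcal A=\{i_s(X_s;Y_s)>t\}$, this gives
$$J'(s)=-\beta^2\,\mathbb E\big[\mathbf 1_{\mathcal A}\langle\nabla U_s(X_s),\nabla\log q_s(Y_s)\rangle\big]-\mathbb E\big[\mathbf 1_{\mathcal A}\,(\partial_s\log q_s)(Y_s)\big].$$
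Substituting (15) and (16), and using the conditional independence of $X_s$ and $X_s'$, yields (8). ∎

### C. Proof of Corollary 3

Let $\bar F(v)=\mathbb P\{\Xi>v\}$. For $t<\varepsilon$, Markov's inequality and Theorem 6 give
$$\mathbb P\{i(X;Z)>\varepsilon\}\le\frac1{\varepsilon-t}\int_t^\infty\bar F(v)\,dv.\tag{17}$$
We use the fact that $\langle G,G'\rangle=\frac14|G+G'|^2-\frac14|G-G'|^2$ is the difference of two independent gamma variables with shape $n/2$ and scale one.

(i) We follow a standard tail-comparison argument [21]. For $n\ge2$, the density of $\Xi$ is positive, continuous and log-concave, so $\bar F$ is log-concave. With $h=-(\log\bar F)'(\varepsilon)>0$, we have $\bar F(v)\le\bar F(\varepsilon)e^{-h(v-\varepsilon)}$ for all $v$. Taking $t=\varepsilon-1/h$ in (17) gives the bound $e\bar F(\varepsilon)$.

(ii) For $n=1$, the density of $GG'$ at $x>0$ is
$$\frac{e^{-x}}\pi\int_0^\infty\frac{e^{-2v}}{\sqrt{v(v+x)}}\,dv,$$
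and the integral is decreasing in $x$. Let $t_0=\frac12\log(1+\lambda)$, which is the median of $\Xi$. It follows that
$$\bar F(t+v)\le e^{-v/\rho}\,\bar F(t),\qquad t\ge t_0,\ v\ge0.\tag{18}$$
For $\delta\le\frac12$, we have $Q(\delta)\ge t_0$. Take $t=Q(\delta)$ and $\varepsilon=t+\rho$ in (17). By (18), the right side is at most $\delta$, so $\varepsilon_i(\delta)\le Q(\delta)+\rho$. Finally, (18) with $t=t_0$ gives $Q(\delta)\le t_0+\rho\log\frac1{2\delta}$. ∎
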